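# Inference after Model Selection and Model Averaging in Nonparametric Instrumental Variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies confidence intervals for a linear functional when nested series two-stage least squares estimators with common instruments are selected or averaged by a Mallows criterion. The errors are homoskedastic, and the largest candidate is strongly identified and approximates the structural function. The other candidates may be arbitrarily misspecified. We studentize the averaging estimator by the weighted average of the candidates' variances and center it at the weighted average of their estimands. The limiting tails of this ratio are at most Gaussian up to a polynomial factor, with one absolute constant for all functionals, structural functions, numbers of models and degrees of ill-posedness. If candidates that differ by a few terms have nearly equal variances, the normal critical value is uniformly valid. Selection behaves in the opposite way: if, in addition, the variance grows at least linearly over a wide range of dimensions, every fixed critical value has worst-case coverage zero. Finally, suppose the series coefficients have random signs and decreasing magnitudes. Under tail conditions, and with a slightly enlarged penalty, the averaging interval covers the true value with asymptotically exact probability and has oracle length, without undersmoothing.

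Keywords: Confidence interval, Ill-posed inverse problem, Mallows criterion, Model averaging, Post-selection inference, Uniform validity

JEL Classification: C12, C14, C26, C52.

## 1 Introduction

Applied researchers who estimate a structural function by series methods usually let the data decide how many terms to use. They then report a standard error that treats this decision as if it had been made in advance. Model averaging replaces the decision by estimated weights, and the same shortcut is available there. This paper shows that, for nested models, the shortcut has very different consequences in the two cases.

The setting is the nonparametric instrumental variables (IV) model

$$y_i=g(x_i)+e_i,\qquad \mathrm E(e_i|z_i)=0,\qquad \mathrm E(e_i^2|z_i)=\sigma^2. \tag{1.1}$$

The parameter of interest is a linear functional $\theta=\ell(g)$, such as the level or slope of $g$ at a point. Liu and Tao (2016) introduce Mallows-type selection and averaging for this model. They close by asking for valid confidence intervals after either procedure, and they point to evidence that both have nonstandard distributions.

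Let $\hat\theta_J$ be the two-stage least squares (2SLS) estimate with $J$ series terms, $se_J$ its usual standard error, and $\theta_J$ its population counterpart. Let $\hat w$ be the Mallows weights. We study the interval

$$\sum_J\hat w_J\hat\theta_J\ \pm\ \mathrm{cv}\cdot\Big(\sum_J\hat w_J\,se_J^2\Big)^{1/2}. \tag{1.2}$$

It requires no resampling, sample splitting or added noise. If all the weight is on one model, it is the conventional interval for that model.

Our first three results concern coverage of $\sum_J\hat w_J\theta_J$, the averaging counterpart of the target in Berk et al. (2013). They assume that the largest candidate is strongly identified and close to $g$.

1. After Mallows *selection*, the $t$-ratio can diverge in probability, even when the variance grows smoothly and polynomially in $J$ (Theorem 1).
2. After Mallows *averaging*, it cannot. One critical value, depending only on the nominal level, is asymptotically valid in every design and for any number of nested models (Theorem 2).
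3. If candidates that differ by a bounded number of terms have nearly equal variances, the normal critical value is uniformly valid after averaging (Theorem 3). This covers the very sequences along which selection fails.

The fourth result concerns $\theta$ itself. Suppose the coefficients of $g$ have random signs and decreasing magnitudes. Under tail conditions, the amount by which the averaged variance exceeds the variance of the average is asymptotically the mean squared bias. With a slightly enlarged penalty, (1.2) then has asymptotically exact coverage for $\theta$, averaged over the signs, although it is centered at an optimally smoothed estimate (Theorem 4).

The mechanism is that Mallows averaging is Mallows selection with the penalty drawn at random and then integrated out. Selection distorts inference when many models are nearly tied. A structural function can produce such ties at any one penalty, but distant models cannot remain tied over an interval of penalties.

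We now turn to earlier work. Hjort and Claeskens (2003), Liu (2015), and Zhang and Liu (2019) derive nonnormal limits for averaging estimators with a fixed number of parametric models. Leeb and Pötscher (2005) and Pötscher (2006) explain why such distributions cannot be estimated uniformly. Those results center at the true parameter, so they do not conflict with Theorems 2 and 3. Some restriction on the bias is needed for the true parameter in any nonparametric problem (Low, 1997).

For the estimand of the selected model, Leeb, Pötscher, and Ewald (2015) find that conventional intervals can undercover. The usual remedy is a critical value that holds simultaneously for all candidates, as in Berk et al. (2013), Armstrong and Kolesár (2018a), and Kang (2021). Such critical values generally grow without bound with the range of the search. Zrnic and Jordan (2023) obtain validity by randomizing the selection, and Zrnic and Fithian (2024) correct only for plausible selections. Our argument is related to both ideas, but it applies to the unmodified Mallows weights. We know of no earlier uniform result of this kind for a growing number of misspecified models, even for the least squares averaging estimator of Hansen (2007).

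In nonparametric IV models, Chen and Christensen (2018) treat a deterministic, undersmoothed dimension. Chen, Christensen, and Kankanala (2025) construct uniform bands for $g$ over a restricted class, using a Lepski choice of dimension and an enlarged critical value. Tan and Syrgkanis (2026) tune regularized estimators by a discrepancy principle. None of these papers treats Mallows averaging, and our pointwise intervals do not replace uniform bands.

Two ingredients are borrowed. The link between nested Mallows weights and isotonic regression appears in Beran and Dümbgen (1998) and Chen, Klusowski, and Tan (2023). The idea that a shrinkage-weighted variance accounts for smoothing bias on average is due to Wahba (1983).

Section 2 sets out the estimators and assumptions. Sections 3 and 4 treat selection and averaging. Section 5 treats the true parameter, and Section 6 concludes. All proofs are in the Appendix.

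Notation: $\|\cdot\|$ is the Euclidean or spectral norm. For a vector $v$ and an index set $I$, the vector $v_I$ has the entries outside $I$ set to zero, and $v_{\le J}$ and $v_{>J}$ are defined likewise. $\Phi$ is the standard normal distribution function, and $\mathrm{cv}_\alpha=\Phi^{-1}(1-\alpha/2)$.

## 2 Nonparametric IV Model and Candidate Estimators

Let $p=(p_1,\dots,p_{\bar J})'$ be functions of $x$ and $q=(q_1,\dots,q_K)'$ functions of $z$. Orthonormalizing each list in order changes no estimator, so we take $\mathrm E(pp')=I$ and $\mathrm E(qq')=I$. The candidate dimensions form a set $\mathcal J_n$ with smallest element $\underline J$ and largest element $\bar J$.

All candidates use the first $\hat K$ instruments. The number $\hat K$ may be any function of the data with $\bar J\le K_0\le\hat K\le K$, where $K_0$ is nonrandom. Let $\mathcal P$ be the sample projection onto these instruments, and let $\mathcal X_J$ be the $n\times J$ matrix of the first $J$ regressors. The 2SLS estimator $\hat g_J$ gives

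$$\hat\theta_J=\ell(\hat g_J)=a_J'y,\qquad a_J=\mathcal P\mathcal X_J(\mathcal X_J'\mathcal P\mathcal X_J)^{-1}(\ell(p_1),\dots,\ell(p_J))',\qquad se_J=\hat\sigma\|a_J\|,$$

where $\hat\sigma^2$ is the mean squared residual of the largest candidate.

To describe the estimands, apply Gram–Schmidt to $p_1,\dots,p_{\bar J}$ in the inner product $\mathrm E(qf)'\mathrm E(qh)$. Call the result $\psi_1,\dots,\psi_{\bar J}$, and put

$$\mu_j=\frac{\sqrt n}{\sigma}\mathrm E(q\psi_j)'\mathrm E(qg),\qquad u_j=\frac{\sigma}{\sqrt n}\ell(\psi_j),\qquad \theta_J=\sum_{j\le J}u_j\mu_j,\qquad U_J=\sum_{j\le J}u_j^2 .$$

Then $\theta_J$ is $\ell$ evaluated at the population 2SLS fit with $J$ terms, and $U_J$ is the usual asymptotic variance. The number $\mu_j$ is the signal-to-noise ratio of the $j$th term.

For $w$ in the unit simplex over $\mathcal J_n$, let $\hat g(w)$, $\hat\theta(w)$, $\theta(w)$ and $a(w)$ be the corresponding weighted averages. Define

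$$se(w)=\hat\sigma\|a(w)\|,\qquad s(w)=\Big(\sum_Jw_J\,se_J^2\Big)^{1/2},\qquad T_n(w)=\frac{\hat\theta(w)-\theta(w)}{s(w)} .$$

Here $se(w)$ is the standard error that treats the weights as fixed. By convexity, $se(w)\le s(w)$.

The criterion is

$$C_n(w)=\|\mathcal P(y-\hat g(w))\|^2+2\kappa\hat\sigma^2\sum_Jw_JJ, \tag{2.1}$$

with $\hat g(w)$ evaluated at the sample points. Throughout, $\kappa\ge1$ is a bounded nonrandom sequence, and $\kappa=1$ is the Mallows penalty.

Criterion (2.1) projects the residuals on the instruments, as in Sueishi (2012). Liu and Tao (2016) use unprojected residuals, which under endogeneity measure distance from $\mathrm E(y|x)$ rather than from $g$. Both criteria reduce to that of Hansen (2007) when $x=z$. Our results are for (2.1).

The distribution of the data, the bases and $\ell$ may all change with $n$. Each result holds along every sequence that satisfies its assumptions, and is uniform in that sense.

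**Assumption 1.** *(i) The observations are i.i.d. and satisfy (1.1) with a fixed $\sigma^2>0$. (ii) $\mathrm E(e_i^4|z_i)$ is uniformly bounded. (iii) $U_{\underline J}>0$.*

Let $\rho$ be the smallest singular value of $\Gamma=\mathrm E(qp')$, and let $\zeta$ bound $\|p(x)\|$ and $\|q(z)\|$. Define

$$\varepsilon_n=\rho^{-1}\zeta\sqrt{K/n}+\sup_{b\ne0}\frac{\|(\Gamma b)_{>K_0}\|}{\|\Gamma b\|}.$$

**Assumption 2.** *(i) $\zeta K^2/\sqrt n\to0$. (ii) $\varepsilon_n\sqrt K\to0$.*

**Assumption 3.** *For some $v$ in the span of $p$, the remainder $r=g-v$ satisfies $\zeta^2\mathrm E(r^2)\to0$ and $\varepsilon_n\sqrt n\,\|\mathrm E(qr)\|\to0$.*

Assumption 2 requires the largest candidate to be strongly identified. It does not restrict how fast $\rho$ falls with $\bar J$, so the problem may be mildly or severely ill-posed. The second term of $\varepsilon_n$ is zero when the instruments are fixed in advance. Otherwise it requires the first $K_0$ instruments to carry nearly all of the first stage.

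Assumption 3 concerns only the largest candidate. It holds for every $g$ in the span of $p$, however large the coefficients.

Some results also use the following condition.

**Assumption 4.** *For every fixed $d$, $\max\{U_k/U_j:\ j,k\in\mathcal J_n,\ j\le k\le j+d\}\to1$.*

Assumption 4 does not involve $g$, and the reported standard errors estimate its ratios consistently. It holds if $\underline J\to\infty$ and $U_{J+1}/U_J\le1+C/J$, as with smooth polynomial growth. It also holds for every functional and every degree of ill-posedness if the gaps between candidates tend to infinity. A dyadic grid with $\underline J\to\infty$ is an example.

## 3 Inference after Model Selection

Let $\tilde w$ minimize $C_n(w)$ over the vertices of the simplex. Then $T_n(\tilde w)$ is the conventional $t$-ratio of the selected model, centered at that model's own estimand.

**Theorem 1.** *Suppose Assumptions 1, 2 and 4 hold and $\kappa=1$. Let $\mathcal J_n=\{\underline J,\dots,\bar J\}$ with $\bar J/\underline J\to\infty$. Suppose that, for a constant $A\ge1$, $U_j/j\le AU_k/k$ whenever $\underline J\le j\le k\le\bar J$. Then there are structural functions $g_n$ that satisfy Assumption 3 and $\mathrm E(g_n^2)\to0$, for which*

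$$|T_n(\tilde w)|\xrightarrow{p}\infty .$$

The condition on $U_j/j$ says that the variance grows at least linearly, which is typical of evaluation at a point. In all such designs, no fixed critical value gives positive worst-case coverage after selection.

The proof places many models slightly below the threshold for selection. One of them is chosen only when its noise is unusually favorable, and that noise is correlated with its $t$-ratio.

## 4 Inference after Model Averaging

### 4.1 The Averaging Weights

Let $\hat w$ minimize $C_n(w)$ over the whole simplex. Let $h_1,\dots,h_{\bar J}$ be the Gram–Schmidt vectors of the columns of $\mathcal P\mathcal X_{\bar J}$, and put $Y_j=h_j'y/\hat\sigma$. For $c>0$, let $\hat J(c)$ be the largest maximizer over $\mathcal J_n$ of $\sum_{j\le J}(Y_j^2-c)$. This is the model selected when each term costs $c\hat\sigma^2$. For $0<t<1$, write

$$c_t=\kappa/(1-t),\qquad \hat J_t=\hat J(c_t).$$

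**Proposition 1.** *Suppose $\mathcal P\mathcal X_{\bar J}$ has full column rank and $\hat\sigma>0$. Then $\hat J_t$ is nonincreasing in $t$, $\hat w$ is unique, and $\hat w_J$ is the Lebesgue measure of $\{t\in(0,1):\hat J_t=J\}$.*

This is the level-set description of isotonic regression (Barlow et al., 1972), written in terms of models. The selected model of Section 3 is $\hat J_{1/2}$, a median of the averaging weights.

### 4.2 A Universal Critical Value

**Theorem 2.** *There is an absolute constant $C_0$ such that, under Assumptions 1–3, for every $\tau\ge0$,*

$$\limsup_{n\to\infty}P\big(|T_n(\hat w)|>\tau\big)\le(2+\tau)^{C_0}e^{-\tau^2/2}.$$

*In the least squares case with a fixed full-rank design, i.i.d. normal errors and known $\sigma$, take $\theta_J=\mathrm E\hat\theta_J$ and suppose $se_{\underline J}>0$. Then the bound holds for every $n$ and every $g$, without Assumptions 2 and 3.*

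Thus, for each level $\alpha$, a single critical value $\tau_\alpha$ serves for all functionals, designs and collections of nested models. As $\alpha\to0$, one can take

$$\tau_\alpha^2=2\log(1/\alpha)+O(\log\log(1/\alpha)),$$

so that $\tau_\alpha/\mathrm{cv}_\alpha\to1$. By Theorem 1, selection admits no such critical value. We do not compute $C_0$.

### 4.3 Asymptotic Normality

**Theorem 3.** *Suppose Assumptions 1–4 hold. On a suitable probability space there are standard normal variables $Z_n$ such that*

$$\hat\theta(\hat w)-\theta(\hat w)=se(\hat w)Z_n+o_p(s(\hat w)).$$

*Consequently, $\liminf_nP(|T_n(\hat w)|\le\mathrm{cv}_\alpha)\ge1-\alpha$. If also $s(\hat w)=O_p(se(\hat w))$, then $(\hat\theta(\hat w)-\theta(\hat w))/se(\hat w)\xrightarrow{d}N(0,1)$.*

The theorem needs no separation among the candidates, no unique best model and no convergence of $\hat w$. The coverage bound is attained when $\hat w_{\bar J}\xrightarrow{p}1$. Along the sequence $g_n$ of Theorem 1, the nominal 95 percent interval (1.2) has limiting coverage of at least 95 percent with weights $\hat w$, and zero with weights $\tilde w$.

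Assumption 4 cannot be dropped. Take two candidates $J$ and $J+1$ with $U_{J+1}/U_J\to\infty$, $\mu_{J+1}=0$ and $\kappa=1$. Let $\xi$ and $\xi'$ be independent standard normals. In the limit, $T_n(\hat w)^2$ equals $\xi^2-1$ if $\xi^2>1$ and $\xi'^2$ otherwise. The nominal 5 percent test then rejects with probability 0.062.

## 5 Coverage of the Structural Parameter

The two customary treatments of bias carry over to estimated weights with no further correction. The second follows the bias-aware approach of Armstrong and Kolesár (2018b).

**Corollary 1.** *Suppose Assumptions 1–4 hold. Each of the following intervals has limiting coverage of at least $1-\alpha$ for $\theta$.*

*(i) If $\max_J|\theta_J-\theta|/\sqrt{U_J}\to0$, the interval $\hat\theta(\hat w)\pm\mathrm{cv}_\alpha s(\hat w)$.*

*(ii) If $g$ lies in a known class $\mathcal G$, the interval $\hat\theta(\hat w)\pm\{\mathrm{cv}_\alpha s(\hat w)+B(\hat w)\}$, where $B(w)=\sup_{f\in\mathcal G}|a(w)'(f(x_1),\dots,f(x_n))'-\ell(f)|$.*

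*Without Assumption 4, both statements hold with $\tau_\alpha$ in place of $\mathrm{cv}_\alpha$.*

We next show that, on average over the signs of the coefficients, (1.2) already contains the right allowance for bias. Put $\lambda_j^*=1$ for $j\le\underline J$ and $\lambda_j^*=\mu_j^2/(1+\mu_j^2)$ otherwise, and let

$$s_*^2=\sum_{j\le\bar J}\lambda_j^*u_j^2 .$$

**Assumption 5.** *(i) $\mathcal J_n=\{\underline J,\dots,\bar J\}$. The function $g$ is drawn independently of $(e_i,x_i,z_i)_{i\le n}$, and Assumption 3 holds uniformly over the draws. The $\mu_j$ with $j>\underline J$ have independent symmetric signs and nonrandom, nonincreasing magnitudes.*

*(ii) $\lim_{t\downarrow0}\limsup_n\sum_j\min(\lambda_j^*,t)u_j^2/s_*^2=0$.*

*(iii) $\theta-\theta_{\bar J}=o_p(s_*)$.*

*(iv) $\kappa>1$, $\kappa\to1$, and the convergence in Assumption 4 holds with $d=(\kappa-1)^{-3}$.*

Part (ii) prevents the error from being dominated by terms that are individually far below the noise level. Part (iii) restricts only the largest candidate. Under Assumption 4, part (iv) holds whenever $\kappa$ approaches one slowly enough.

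**Theorem 4.** *Suppose Assumptions 1, 2 and 5 hold. With probability taken over both $g$ and the sample,*

$$\frac{\hat\theta(\hat w)-\theta}{s(\hat w)}\xrightarrow{d}N(0,1),\qquad \frac{s(\hat w)}{s_*}\xrightarrow{p}1 .$$

The second statement is an optimality property for length. In the normal approximation, fixed weights with tail sums $\lambda_j=\sum_{J\ge j}w_J$ estimate $\theta_{\bar J}$ with mean squared error

$$\sum_ju_j^2\{\lambda_j^2+(1-\lambda_j)^2\mu_j^2\}.$$

The minimum of this expression is $s_*^2$. Hence (1.2) is asymptotically as short as the normal interval of an oracle who knows every $|\mu_j|$ and chooses the weights for the particular functional $\ell$.

**Example.** Let $x$ and $z$ be uniform on $[0,1]$, let $p$ and $q$ be the trigonometric basis, and let $K_0=K=\bar J$. Suppose $\mathrm E(p_j(x)|z)=\gamma_jp_j(z)$ with $\gamma_j\asymp j^{-\iota}$ nonincreasing. Let $\theta=g(x_0)$, where $g=\sum_j\pm g_jp_j$ has independent symmetric signs and nonincreasing $g_j\asymp j^{-b-1/2}$, with $b>1/2$.

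Take $\underline J\to\infty$, $\bar J^{\max(5,2\iota+3)}=o(n)$ and $\kappa=1+\underline J^{-1/4}$. Then $U_J\asymp J^{2\iota+1}/n$ and $\mu_j^2\asymp(J_*/j)^{2b+2\iota+1}$, where $J_*=n^{1/(2b+2\iota+1)}$. Assumption 5 holds whenever $\underline J=O(J_*)$ and $J_*=o(\bar J)$. For every such $b$, the interval has asymptotically exact coverage and length of order $n^{-b/(2b+2\iota+1)}$. Its construction does not use $b$.

## 6 Conclusion

For nested 2SLS estimators, minimizing the Mallows criterion over the simplex instead of its vertices changes what can be said about the result. Selection can push the $t$-ratio to infinity. Averaging keeps it within a universal bound and, under a condition on the standard errors alone, preserves the normal critical value. For coefficients with random signs and decreasing magnitudes, the averaged variance also accounts for the bias.

Our results require homoskedasticity, nested regressors, common instruments and strong identification of the largest candidate. They do not cover weak identification of the kind studied by Han, Lane, and Sokullu (2026) when it violates Assumption 2. The exact coverage in Theorem 4 is an average over signs and is not uniform over $g$. The best universal critical value in Theorem 2 remains unknown.

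## Appendix

Appendix A proves the main results, using four lemmas from Appendix B. The letter $C$ denotes a constant that may change from line to line. It is absolute in Lemmas 2 and 3 and in the proof of Theorem 2.

Lemma 1 supplies $\xi\sim N(0,I_{\bar J})$ and an event $H$ with $P(H)\to1$. Let $J(c)$ be the largest maximizer over $\mathcal J_n$ of $\sum_{j\le J}(\mu_j^2+1-c)$, which is the nonrandom counterpart of $\hat J(c)$. Write

$$J_t=J(c_t),\qquad U(t)=U_{J_t},\qquad \hat U(t)=U_{\hat J_t},\qquad S_J=\sum_{j\le J}u_j\xi_j,$$

$$N=\int_0^1S_{\hat J_t}\,dt,\qquad \bar s^2=\int_0^1\hat U(t)\,dt .$$

Since $\hat U$ is nonincreasing, $\hat U(t)\le\bar s^2/t$.

## A Proofs of main results

**Proof of Proposition 1:** The vector $\mathcal P\hat g_J$ is the projection of $y$ onto the span of $h_1,\dots,h_J$. With $\lambda_j=\sum_{J\ge j}w_J$, the criterion $C_n(w)/\hat\sigma^2$ therefore equals a constant plus

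$$\sum_j\{(1-\lambda_j)^2Y_j^2+2\kappa\lambda_j\}=\|Y\|^2-2\int_0^1(1-t)\sum_{j\le J_w(t)}(Y_j^2-c_t)\,dt,$$

where $J_w(t)=\max\{j:\lambda_j>t\}$. Up to null sets, $w\mapsto J_w$ is a bijection from the simplex onto the nonincreasing functions from $(0,1)$ to $\mathcal J_n$. Under this bijection, $w_J$ is the measure of $\{J_w=J\}$.

The integrand is maximized at each $t$ by $\hat J_t$, and uniquely so for all but finitely many $t$. Adding the optimality inequalities at $c<c'$ gives $(c'-c)(\hat J(c)-\hat J(c'))\ge0$. Hence $\hat J_t$ is nonincreasing and is feasible. ■

**Proof of Theorem 1:** Fix $b>0$ and an integer $L$. In this proof only, put $J_k=\lfloor\underline J(\bar J/\underline J)^{k/L}\rfloor$, $B_k=(J_{k-1},J_k]$ and $n_k=|B_k|$. Then $J_k/J_{k-1}\to\infty$. Let $\beta_k^2=J_k/(4AU_{J_k})$ with $\beta_k>0$.

Set $\mu_j=\beta_ku_j$ for $2J_{k-1}<j<J_k$. Give $\mu_{J_k}$ the sign of $u_{J_k}$, and choose its size so that

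$$\|\mu_{B_k}\|^2=n_k-b\sqrt{6n_k}.$$

Set all other $\mu_j$ to zero. Because $\beta_k^2U_{J_k}\le J_k/4$, this is possible for large $n$, and $|\mu_{J_k}|\ge\beta_k|u_{J_k}|$.

Let $g_n=\sigma n^{-1/2}\sum_j\mu_j\psi_j$. Assumption 3 holds with $r=0$. Since $\|\mu\|^2\le\bar J$, we have $\mathrm E(g_n^2)\le\sigma^2\rho^{-2}\bar J/n\to0$, and $\omega_j\le2$ in Lemma 1.

The selected dimension $\tilde J$ maximizes $F(J)=\sum_{j\le J}(Y_j^2-2)$. By Lemma 1 (i),

$$F(J_k)-F(J_{k-1})=\sqrt{6n_k}\,(V_k-b+o_p(1)),\qquad V_k=\frac{2\mu_{B_k}'\xi+\|\xi_{B_k}\|^2-n_k}{\sqrt{6n_k}}. \tag{A.1}$$

Now let $I=(J_{k-1},J]$ with $J<J_k$. Either $\mu_I=0$, or $J>2J_{k-1}$ and $\|\mu_I\|^2\le\beta_k^2U_J\le J/4\le|I|/2$. By Lemma 1 (i) and (B.2), the probability that $H$ occurs and $F(J)\ge F(J_{k-1})$ decays geometrically in $|I|$. So every such $J$ is within $O_p(1)$ of $J_{k-1}$ and improves on it by $O_p(1)$.

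Put $T_k=S_{J_k}/\sqrt{U_{J_k}}$. Since $U_{2J_{k-1}}/U_{J_k}\le2AJ_{k-1}/J_k\to0$, we have $T_k=u_{B_k}'\xi/\sqrt{U_{J_k}}+o_p(1)$, and

$$\mathrm{Cov}(T_k,V_k)\ge\frac{2\beta_k(U_{J_k}-U_{2J_{k-1}})}{\sqrt{6n_kU_{J_k}}}\to(6A)^{-1/2}.$$

The standardized chi-square in $V_k$ is asymptotically normal and asymptotically independent of any two linear forms in $\xi$. Along subsequences, the pairs $(T_k,V_k)$ therefore converge to independent standard bivariate normal pairs with correlations at least $(6A)^{-1/2}$.

Let $k^*$ be the last $k$ with $V_k>b$. It exists with limiting probability $1-\Phi(b)^L$. The scales in (A.1) diverge and have diverging ratios, so when $k^*$ exists, $0\le\tilde J-J_{k^*}=O_p(1)$ with probability tending to one. Assumption 4 and Lemma 1 then give $T_n(\tilde w)=T_{k^*}+o_p(1)$. For $b>\tau\sqrt{6A}$, conditioning on the limits of $V_1,\dots,V_L$ yields

$$\limsup_nP(|T_n(\tilde w)|\le\tau)\le\Phi(b)^L+\Phi\big(\tau-b/\sqrt{6A}\big).$$

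The right side is made arbitrarily small by choosing first $b$ and then $L$. A diagonal argument with $\tau\to\infty$ completes the proof. ■

**Proof of Theorem 2:** For $b>0$, the process

$$(1+U_J/b)^{-1/2}\exp\{S_J^2/(2U_J+2b)\}$$

is the $N(0,1/b)$ mixture over $\lambda$ of the martingales $\exp(\lambda S_J-\lambda^2U_J/2)$, as in Robbins (1970). By the maximal inequality for nonnegative martingales, with probability at least $1-e^{-\tau^2/2}$,

$$S_J^2\le(U_J+b)\{\tau^2+\log(1+U_J/b)\}\quad\text{for all }J. \tag{A.2}$$

Fix $\tau\ge2$, and choose $L$ with $\tau^4\le2^L<2\tau^4$. The set $\mathcal A_L$ of Lemma 3 has at most $C\tau^{10}$ elements. For each $k\in\mathcal A_L$, apply (A.2) with $b=2^{-L-1}\tau^{-2}U_k$. Work on the intersection of these events with the event of Lemma 3, and take $k=A_L$.

Then $b\le\bar s^2/\tau^2$. For $t\ge2^{-L}$ we have $\hat J_t\le A_L$, so $\log(1+\hat U(t)/b)\le9\log\tau$. By Jensen's inequality,

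$$\int_{2^{-L}}^1|S_{\hat J_t}|\,dt\le\bar s\,\{(1+\tau^{-2})(\tau^2+9\log\tau)\}^{1/2}.$$

By Lemma 3 (ii), the integral over $(0,2^{-L})$ is at most $C\bar s/\tau$. Hence

$$P\big(H,\ |N|>\bar s\,(\tau^2+C\log\tau)^{1/2}\big)\le C\tau^{10}e^{-\tau^2/2}.$$

Substituting $y^2=\tau^2+C\log\tau$ gives $P(H,|N|>y\bar s)\le(2+y)^{C_0}e^{-y^2/2}$. Enlarging $C_0$ extends this to all $y\ge0$. By Lemma 4, $T_n(\hat w)=N/\bar s+o_p(1)$, which proves the first claim.

In the normal least squares case, define $\mu=\mathrm EY$, $\xi=Y-\mu$ and $u_j=\sigma h_j'a_{\bar J}$. The vector $a_J$ is the projection of $a_{\bar J}$ onto the span of $h_1,\dots,h_J$. The conclusions of Lemma 1 therefore hold with $\delta=0$, and $T_n(\hat w)=N/\bar s$ exactly. ■

**Proof of Theorem 3:** Fix $\underline t=2^{-L}\le1/4$ and a dyadic mesh $\eta\le\underline t/8$. Put $t_i=i\eta$ and $\bar U=U(\underline t/2)$, and set $J_t=\underline J$ for $t\ge1$.

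By (B.3), there is $D=O_p(1)$ such that, on each cell $(t_i,t_{i+1})\subset(\underline t,1)$,

$$J_{t_{i+2}}-D\le\hat J_t\le J_{t_{i-1}}+D. \tag{A.3}$$

By Assumption 4, there is a sequence $\gamma_n\to0$ such that, with probability tending to one, $\hat U(t)$ and $U(t)$ both lie throughout each cell in the nonrandom interval

$$\mathcal I_i=\big[\,U(t_{i+2})/(1+\gamma_n),\ (1+\gamma_n)U(t_{i-1})\,\big].$$

The lengths telescope, giving $\sum_i\eta|\mathcal I_i|\le(3\eta+2\gamma_n)\bar U$.

By Doob's inequality, the oscillation of $S_J$ over $\{J:U_J\in\mathcal I_i\}$ has mean at most $4|\mathcal I_i|^{1/2}$. Sum over the cells and use the Cauchy–Schwarz inequality. Letting $n\to\infty$ and then $\eta\to0$ gives

$$\int_{\underline t}^1|S_{\hat J_t}-S_{J_t}|\,dt=o_p(\bar U^{1/2}),\qquad \int_{\underline t}^1|\hat U(t)-U(t)|\,dt=o_p(\bar U). \tag{A.4}$$

Also, (B.3) and Assumption 4 give $\bar s^2\ge(\underline t/4)\hat U(\underline t/4)\ge\underline t\,\bar U/8$ with probability tending to one.

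Define $\hat m=\int_0^1u_{\le\hat J_t}\,dt$ and the nonrandom vector $m=\int_{\underline t}^1u_{\le J_t}\,dt$. By Assumption 1 (iii), $m\ne0$, so $Z_{n,L}=m'\xi/\|m\|$ is standard normal. Since $\|u_{\le j}-u_{\le k}\|^2=|U_j-U_k|$, (A.4) implies

$$\|\hat m-m\|\le(\underline t^{1/2}+o_p(1))\,\bar s,\qquad |N-m'\xi|\le\int_0^{\underline t}|S_{\hat J_t}|\,dt+o_p(\bar s).$$

By Lemma 3 (ii), for every $\epsilon>0$,

$$\lim_{L\to\infty}\limsup_nP\big(\big|N-\|\hat m\|Z_{n,L}\big|>\epsilon\bar s\big)=0 .$$

Take $Z_n=Z_{n,L_n}$ with $L_n\to\infty$ slowly enough. Lemma 1 (iii) gives $se(\hat w)=\|\hat m\|+o_p(\bar s)$, and Lemma 4 then gives the expansion. The remaining claims follow because $se(\hat w)\le s(\hat w)$. ■

**Proof of Corollary 1:** In case (i), $|\theta(\hat w)-\theta|\le o(1)\sum_J\hat w_J\sqrt{U_J}=o_p(s(\hat w))$. In case (ii), $|\hat\theta(\hat w)-\theta|\le|a(\hat w)'e|+B(\hat w)$, and Lemma 4 gives $a(\hat w)'e=s(\hat w)(T_n(\hat w)+o_p(1))$. Now apply Theorem 3 or Theorem 2. ■

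**Proof of Theorem 4:** The vector $\xi$ is independent of $g$, and $J(c)$ does not depend on the signs. The lemmas apply conditionally on $g$. Put

$$R_J=\sum_{j>J}u_j\mu_j,\qquad \Delta_J=S_J-R_J,\qquad J_t^*=J\big(1/(1-t)\big)=\max\{j:\lambda_j^*\ge t\}.$$

By Lemma 4, $\hat\theta(\hat w)-\theta_{\bar J}=\int_0^1\Delta_{\hat J_t}\,dt+o_p(\bar s)$. We use the identities and bounds

$$\int_0^tU_{J^*_{t'}}\,dt'=\sum_j\min(\lambda_j^*,t)u_j^2,\qquad U(t)\le U_{J_t^*}\le s_*^2/t,\qquad \mathrm{Var}(R_{J(c)})\le c\,s_*^2. \tag{A.5}$$

The last holds because $\mu_j^2=\lambda_j^*(1+\mu_j^2)\le c\lambda_j^*$ for $j>J(c)$.

*Step 1: the oracle.* We have

$$\int_0^1\Delta_{J_t^*}\,dt=\sum_ju_j\{\lambda_j^*\xi_j-(1-\lambda_j^*)\mu_j\}.$$

The terms are independent and centered, with total variance $s_*^2$. The non-Gaussian terms have $j>\underline J$, and their squares are at most $\lambda_j^*u_j^2\le(u_j^2/U_j)s_*^2=o(s_*^2)$ uniformly. By Lindeberg's theorem, the sum divided by $s_*$ tends to $N(0,1)$.

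Next, $J_t=J^*_{t'}$ for $t'=1-(1-t)/\kappa$, and (A.5) gives $\mathrm E\Delta_{J_t^*}^2\le s_*^2/(t(1-t))$. A change of variable, $\kappa\to1$ and Assumption 5 (ii) yield

$$s_*^{-1}\int_0^1\Delta_{J_t}\,dt\xrightarrow{d}N(0,1),\qquad s_*^{-2}\int_0^1U(t)\,dt\to1 .$$

*Step 2: the variance.* Put $\eta_n=\kappa-1$. For $t\le1/2$, let $t^+$ be $t$ rounded up to a multiple of $\eta_n/16$. For large $n$, $c_t\ge(1+\eta_n/2)/(1-t^+)$. Apply Lemma 2 at the $O(1/\eta_n)$ values $c=1/(1-t^+)$. With probability tending to one, $\hat J_t\le J_t^*+\eta_n^{-3}$ for all $t\le1/2$. By Assumption 5 (iv),

$$\hat U(t)\le2U_{J_t^*}\quad\text{for all }t\le1/2. \tag{A.6}$$

Use (A.6) and Assumption 5 (ii) below $\underline t$, and (A.4) above it. This gives $\bar s/s_*\xrightarrow{p}1$.

*Step 3: the estimated weights.* It remains to show that $\int_0^1|\Delta_{\hat J_t}-\Delta_{J_t}|\,dt=o_p(s_*)$.

For $I=(\hat J_t,k]$, optimality gives $\|Y_I\|^2\le c_t|I|$. By Lemmas 1 (i) and 4, with probability tending to one, $\|(\mu+\xi)_I\|\le2(c_t|I|)^{1/2}$ for all $t$ and $k$. The Cauchy–Schwarz inequality then gives

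$$|\Delta_k-\Delta_{\hat J_t}|\le2\{c_t(k-\hat J_t)(U_k-\hat U(t))\}^{1/2},\qquad k\ge\hat J_t. \tag{A.7}$$

We work on $H$ and on the events (A.6) and (A.7), and consider three ranges of $t$.

(a) Let $\underline t<t<1-\underline t$. On a cell of (A.3), put $k=J_{t_{i+2}}$. By (A.7) and Assumption 4, replacing $\hat J_t$ by $\max(\hat J_t,k)$ changes $\Delta$ by $o_p(s_*)$. Beyond $k$, the increments of $\Delta$ are independent and centered, with variances $u_j^2(1+\mu_j^2)\le(2\kappa/\underline t)u_j^2$. The oscillation argument behind (A.4) therefore applies, and this range contributes $o_p(s_*)$.

(b) Let $t\le\underline t$, and put $k=J_{1/2}$. By (B.3), $(k-\hat J_t)_+\le(k-\hat J_{1/4})_+=O_p(1)$. By (A.7),

$$|\Delta_{\hat J_t}|\le|S_{\hat J_t}|+|S_k|+\max_{J\ge k}|R_J|+o_p(s_*).$$

Lemma 3 (ii) controls the integral of the first term. By (A.5) and Doob's inequality, the next two terms have mean at most $Cs_*$, so their integral has mean at most $C\underline t\,s_*$.

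(c) Let $2^{-l-1}<1-t\le2^{-l}$ with $l\ge L$. Put $k=J(2^{l+3})$ and $D_l=D(2^{l+3},1)$. For $\kappa\le2$ we have $k-\hat J_t\le D_l$, and Lemma 2 gives $\mathrm E(D_l1_H)\le C$. Both $U_k$ and $\hat U(t)$ are at most $4s_*^2$. By (A.7),

$$|\Delta_{\hat J_t}|\le C(2^lD_l)^{1/2}s_*+\max_{J:\,U_J\le4s_*^2}|S_J|+\max_{J\ge k}|R_J|.$$

On $H$, the right side has mean at most $C2^{l/2}s_*$. Summing over $l$, the integral over this range has mean at most $C\underline t^{1/2}s_*$.

By (A.5), the integral of $|\Delta_{J_t}|$ over ranges (b) and (c) also has mean at most $C\underline t^{1/2}s_*$. Letting $n\to\infty$ and then $\underline t\to0$ completes Step 3. Assumption 5 (iii) and Lemma 4 finish the proof. ■

## B Supplementary lemmas and their proofs

**Lemma 1.** *Suppose Assumptions 1–3 hold, and put $\omega_j=1+\|\mu_{>j}\|/\sqrt{\bar J}$. On a suitable probability space there are $\xi\sim N(0,I_{\bar J})$, constructed without reference to $g$, and $\delta=o_p(1)$ such that, for all $j<k$, all $J\in\mathcal J_n$ and all $w$:*

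*(i) $\big|\|Y_{(j,k]}\|-\|(\mu+\xi)_{(j,k]}\|\big|\le\delta\omega_j$.*

*(ii) $|\hat\theta_J-\theta_J-S_J|\le\delta\omega_J\sqrt{U_J}$ and $|a_J'e-S_J|\le\delta\sqrt{U_J}$.*

*(iii) $\big|se(w)-\|\sum_Jw_Ju_{\le J}\|\big|\le\delta\sum_Jw_J\sqrt{U_J}$.*

We set $\delta=\infty$ if a required inverse does not exist, and define $H=\{\delta\le1/2\}$.

**Proof of Lemma 1:** *First stage.* Let $\mathcal Z$ be the $n\times K$ instrument matrix. Put $\hat Q=\mathcal Z'\mathcal Z/n$ and $\hat\Gamma=\mathcal Z'\mathcal X_{\bar J}/n$. Second moments of the Frobenius norms show that $\hat Q-I$, $\hat\Gamma-\Gamma$ and $\mathcal X_{\bar J}'\mathcal X_{\bar J}/n-I$ all have norm $O_p(\zeta\sqrt{K/n})$.

The matrix $O=\mathcal Z\hat Q^{-1/2}/\sqrt n$ has orthonormal columns, and $\Pi=O'\mathcal PO$ is an orthogonal projection. Write $(\psi_1,\dots,\psi_{\bar J})=p'\Psi$. Then $G=\Gamma\Psi$ has orthonormal columns and $\|\Psi\|=\rho^{-1}\ge1$.

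The matrix $\tilde G=\hat Q^{-1/2}\hat\Gamma\Psi$ satisfies $\|\tilde G-G\|=O_p(\varepsilon_n)$. Let $G^\circ$ be $G$ with the rows after $K_0$ set to zero. Then $\|G-G^\circ\|\le\varepsilon_n$ and $(I-\Pi)\hat Q^{1/2}G^\circ=0$. Hence $\hat G=\Pi\tilde G$ satisfies $\|\hat G-G\|=O_p(\varepsilon_n)$, however $\hat K$ is chosen.

Let a subscript $J$ set the columns after $J$ to zero, and let $+$ denote the Moore–Penrose inverse. Put $\hat P_J=\hat G_J\hat G_J^+$ and $P_J=G_JG_J'$. The nonzero singular values of each $\hat G_J$ are within $\|\hat G-G\|$ of one, so

$$\max_J\big(\|\hat G_J^+-G_J'\|+\|\hat P_J-P_J\|\big)=O_p(\varepsilon_n). \tag{B.1}$$

*Errors.* We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let a sum of independent centered $K$-vectors have summed third absolute moments $\beta$, and let $\epsilon>0$. Then it can be coupled with a centered normal vector of the same covariance so that their distance exceeds $3\epsilon$ with probability at most $CB(1+|\log B|/K)$, where $B=\beta K/\epsilon^3$.

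For $\mathcal Z'e/(\sigma\sqrt n)$, we have $\beta\le C\zeta K/\sqrt n$. By Assumption 2, there is $\Xi\sim N(0,I_K)$ with $\|O'e/\sigma-\Xi\|=o_p(1)$. Set $\xi=G'\Xi$.

Put $\nu=\sqrt n\,\mathrm E(qr)/\sigma$, and identify $r$ with its vector of sample values. Assumption 3 and Chebyshev's inequality give $\varepsilon_n\|\nu\|\to0$ and $\|O'r/\sigma-\nu\|=o_p(1)$.

*Estimates.* Write $v=\sigma n^{-1/2}\sum_jb_j\psi_j$, so that $\mu=b+G'\nu$. In the basis $\sigma n^{-1/2}\psi_j$, the coefficient vector of $\hat g_J$ is $\hat G_J^+O'y/\sigma$. Because $\hat G_J^+\Pi=\hat G_J^+$, this equals $\hat G_J^+\tilde y$, where

$$\tilde y=\hat Gb+O'(r+e)/\sigma=\hat G\mu+(I-GG')\nu+\Xi+\varrho,\qquad \|\varrho\|=o_p(1).$$

Put $f_j=\tilde y-\hat G\mu_{\le j}$ and $f_j^0=G\mu_{>j}+(I-GG')\nu+\Xi$. Since $\varepsilon_n\sqrt K\to0$,

$$\max_j\ \omega_j^{-1}\big(\|f_j-f_j^0\|+\varepsilon_n\|f_j^0\|\big)=o_p(1).$$

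We have the exact identities

$$\hat\theta_J-\theta_J=u_{\le J}'\hat G_J^+f_J,\qquad S_J=u_{\le J}'G_J'f_J^0,\qquad \sigma a_J=O(\hat G_J^+)'u_{\le J},$$

$$(\hat\sigma/\sigma)\|Y_{(j,k]}\|=\|(\hat P_k-\hat P_j)f_j\|,\qquad \|(\mu+\xi)_{(j,k]}\|=\|(P_k-P_j)f_j^0\| .$$

Together with (B.1), these prove (i)–(iii), provided that $\sqrt K(\hat\sigma/\sigma-1)=o_p(1)$.

*Error variance.* The residual of the largest candidate is $e+r-(\hat g_{\bar J}-v)$. The sample root mean square of $e$ is $\sigma+O_p(n^{-1/2})$. That of $r$ is $o_p(1/\zeta)$, and $\zeta^2\ge K$. That of $\hat g_{\bar J}-v$ is

$$O_p\big(\rho^{-1}n^{-1/2}(\sqrt K+\|\nu\|)\big)=o_p(K^{-1/2}).$$

The triangle inequality gives the required rate. ■

**Lemma 2.** *For $c\ge1$ and $0<\eta\le1$, define*

$$D(c,\eta)=\max\big\{0,\ \hat J(c(1+\eta))-J(c),\ J(c)-\hat J(c/(1+\eta))\big\}.$$

*Under the conclusion of Lemma 1 (i), for all $d\ge0$,*

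$$P(H,\ D(c,\eta)>d)\le C\eta^{-2}e^{-\eta^2d/128}.$$

**Proof of Lemma 2:** For an index interval $I$ of length $i$, put $W_I=\|(\mu+\xi)_I\|$ and $m_I^2=\|\mu_I\|^2+i$. The variable $W_I$ is a 1-Lipschitz function of $\xi$. Its variance is thus at most one, and $m_I-1\le\mathrm EW_I\le m_I$. Gaussian concentration gives

$$P(|W_I-m_I|\ge1+y)\le2e^{-y^2/2}. \tag{B.2}$$

Comparing $J(c)$ with $\bar J$ shows that $\|\mu_{>J(c)}\|^2\le c\bar J$. We work on $H$.

Suppose $\hat J(c(1+\eta))=J(c)+i$ with $i\ge1$, and let $I=(J(c),J(c)+i]$. The two optimality conditions give $m_I\le\sqrt{ci}$ and $\|Y_I\|\ge(1+\eta/4)\sqrt{ci}$. The error in Lemma 1 (i) is at most $\sqrt c$. Hence

$$W_I-m_I\ge\sqrt c\,(\eta\sqrt i/4-1).$$

Suppose instead that $\hat J(c/(1+\eta))=J(c)-i$, and let $I=(J(c)-i,J(c)]$. Now $m_I\ge\sqrt{ci}$ and $\|Y_I\|\le(1-\eta/4)\sqrt{ci}$. Since $i\le\bar J$, the error in Lemma 1 (i) is at most $\sqrt c+m_I/(2\sqrt i)$. Hence

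$$m_I-W_I\ge\sqrt c\,(\eta\sqrt i/4-2).$$

If $\eta\sqrt i\ge24$, either case forces $|W_I-m_I|\ge1+\eta\sqrt i/8$. For each $i$, only two nonrandom intervals are involved. Summing (B.2) over $i>d$ proves the claim for $d\ge576/\eta^2$. For smaller $d$, the bound exceeds one once $C$ is large. ■

Since $c_{t+\eta}/c_t\ge1+\eta$, whenever the subscripts lie in $(0,1)$ we have

$$\hat J_{t+\eta}\le J_t+D(c_t,\eta),\qquad \hat J_{t-\eta}\ge J_t-D(c_t,\eta). \tag{B.3}$$

**Lemma 3.** *Under the conclusion of Lemma 1 (i), fix $\tau\ge1$. There are nonrandom sets $\mathcal A_l\subset\mathcal J_n$ with $|\mathcal A_l|\le C4^l(\tau^2+l)$, and a subset of $H$ with probability at least $P(H)-2e^{-\tau^2}$, on which the following hold for all $l\ge1$:*

*(i) Some $A_l\in\mathcal A_l$ satisfies $\hat J_{2^{-l}}\le A_l$ and $U_{A_l}\le2^{l+1}\bar s^2$.*

*(ii) $\int_0^{2^{-l}}|S_{\hat J_t}|\,dt\le C2^{-l/2}(\tau^2+l)^{1/2}\,\bar s$.*

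**Proof of Lemma 3:** Take $\eta=2^{-l-2}$ and $t=3\eta$. Let $A_l$ be the point of $[\hat J_{2^{-l}},\hat J_{2^{-l-1}}]$ nearest to $J_t$. It belongs to $\mathcal J_n$, and

$$U_{A_l}\le\hat U(2^{-l-1})\le2^{l+1}\bar s^2 .$$

By (B.3), $|A_l-J_t|\le D(c_t,\eta)$. Let $\mathcal A_l$ consist of the candidates within $C4^l(\tau^2+l)$ of $J_t$. For large $C$, Lemma 2 gives $P(H,A_l\notin\mathcal A_l)\le2^{-l}e^{-\tau^2}$. Summing over $l$ proves (i).

For each nonrandom $k$, $P(\max_{j\le k}|S_j|>y\sqrt{U_k})\le2e^{-y^2/2}$. Take a union bound over $k\in\mathcal A_l$ with $y^2=C(\tau^2+l)$. Outside a further event of probability $2^{-l}e^{-\tau^2}$,

$$\sup_{t\ge2^{-l}}|S_{\hat J_t}|\le\max_{j\le A_l}|S_j|\le C2^{l/2}(\tau^2+l)^{1/2}\,\bar s .$$

Apply this bound with index $l'$ on each interval $[2^{-l'},2^{1-l'})$, and sum over $l'>l$. This proves (ii). ■

**Lemma 4.** *Suppose Assumptions 1–3 hold. Then $\sup_t\omega_{\hat J_t}/\sqrt{c_t}=O_p(1)$, and*

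$$\hat\theta(\hat w)-\theta(\hat w)=N+o_p(\bar s),\qquad a(\hat w)'e=N+o_p(\bar s),\qquad s(\hat w)=\bar s\,(1+o_p(1)).$$

**Proof of Lemma 4:** For $J=\hat J_t$, comparison with $\bar J$ gives $\|Y_{>J}\|^2\le c_t\bar J$. On $H$, Lemma 1 (i) then implies

$$\|\mu_{>J}\|\le2(c_t\bar J)^{1/2}+2\|\xi\|+1 .$$

This proves the first claim. By Proposition 1, Lemma 1 (ii) and $\hat U(t)\le\bar s^2/t$,

$$|\hat\theta(\hat w)-\theta(\hat w)-N|\le\delta\,O_p(1)\,\bar s\int_0^1\Big(\frac{\kappa}{t(1-t)}\Big)^{1/2}dt=o_p(\bar s).$$

The last two claims follow from Lemma 1 (ii) and from Lemma 1 (iii) at the vertices of the simplex. ■
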